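\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}

\title{Persistent Deviation Control in Every Banach Space,\\
with Factor $1.523$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The controlled-deviation principle of Puig de Dios prescribes the distance
from each new residual to the preceding subspace, in a Hilbert space and for
finitely many one-dimensional steps. We extend it to infinite chains of closed
subspaces in arbitrary real Banach spaces, and we strengthen its conclusion.
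For every feasible profile decreasing to zero there is a relatively compact
path that meets the current deviation exactly and keeps all earlier deviations
within any given factor $C>(5+4\sqrt2)/7=1.5224\ldots$ of their prescribed
values. The relative error tends to zero outside arbitrarily sparse ranges of
scales. In the limit, the constant $8$ in Konyagin's lethargy theorem is
replaced by $1.523$, with no further hypothesis. We also show that the factor
cannot be lowered to $1.06$, even for power-law profiles.
\end{abstract}

\section{Introduction}

An approximation scheme usually produces its errors as a by-product. One can
reverse the roles, fix the errors first, and ask for approximants that have
them. Puig de Dios \cite{Puig} bases a realization procedure, Constructive
Controlled Deviation Synthesis (CCDS), on this idea. Its main theorem concerns
a target $y$ in a Hilbert space and subspaces $Y_0\subset\dots\subset Y_T$ that
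grow by one dimension at a time. It states that approximants
$\widehat y_t\in Y_t$ with $\dist(y-\widehat y_t,Y_{t-1})=d_t$ can be
constructed exactly when $d_t\ge\dist(y,Y_t)$ for every $t$.

That theorem controls a deviation only at the step where it is imposed. Later
steps can destroy it, and the path may be unbounded even when $d_t\to0$. The
proof also depends on orthogonality and on one-dimensional steps. The latter
restriction excludes, for example, adding a whole infinite-dimensional orbit to
the dictionary at once.

Our main result removes these restrictions. In every Banach space and along
every strictly increasing chain, we construct a path that satisfies the same
distance equations, retains all earlier deviations up to a factor $C$, and is
relatively compact. Any $C$ larger than
\[
C_*:=\frac{5+4\sqrt2}{7}=1.5224\ldots
\]
is allowed. A cluster point of the residuals realizes the entire infinite
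profile up to the same factor. For this last problem, Konyagin \cite{Konyagin}
obtained the factor $8$, and Aksoy and Peng \cite{AP16} obtained $4$ under an
additional condition on the chain. We do not determine the optimal factor, but
we prove that it lies between $1.06$ and $C_*$.

The difficulty is compactness. A finite profile is easily realized by working
from the finest level to the coarsest, but a small change at a fine level may
force a large change at a coarse one. We measure this effect by the distance to
a finite-dimensional space chosen in advance. One correction multiplies that
distance by roughly $(C+1)^2/(8(C-1))$ at most. A continuity argument makes the
next correction unnecessary until the scale has grown by the factor $C$. The
second number exceeds the first precisely when $C>C_*$.

Section~\ref{sec:prior} reviews earlier results. Section~\ref{sec:theory}
states ours and explains the mechanism. Full proofs are collected in
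Appendix~\ref{app:proofs}.

\section{Relation to prior work}
\label{sec:prior}

CCDS contains Matching Pursuit \cite{MZ} and Orthogonal Matching Pursuit (OMP)
\cite{PRK} as its minimal-deviation cases, and it was motivated in \cite{Puig}
by Bernstein's lethargy theorem \cite{Bernstein}. Bernstein's problem asks for
one vector whose distances to a chain of subspaces form a given nonincreasing
null sequence $(d_t)$. Exact solutions exist when the subspaces are
finite-dimensional \cite{Timan} and in Hilbert space \cite{Tyuriemskih}. For
general chains, Shapiro \cite{Shapiro} showed that the distances can decay
arbitrarily slowly, and Borodin \cite{Borodin} found exact solutions when
$d_t>\sum_{s>t}d_s$. A recent account is \cite{AP25}.

The closest predecessor of our infinite-horizon result is Konyagin's theorem
\cite{Konyagin}: for every chain in a real Banach space and every nonincreasing
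null sequence, some vector has distances between $d_t$ and $8d_t$. Factors at
most $4$ were obtained under conditions on the subspaces in \cite{AP16,AACP}.
Skvortsov \cite{Skvortsov} enlarged the class of exactly realizable sequences
and used this to narrow Konyagin's gap. We know that paper only through its
abstract, which does not give the resulting factor. The argument of \cite{AP16}
realizes a geometric sequence exactly and uses monotonicity between its terms.
With ratio $R$ this method loses $R^2$ on slowly varying profiles, and it is
applied with $R=2$. We work with all levels simultaneously.

Several ingredients of our proof are standard. The finite-horizon
Lemma~\ref{lem:finite} is classical \cite{Timan,Borodin}. Gluing convex choices
by a partition of unity comes from selection theory \cite{Michael}, and
obtaining compactness by contracting a measure of noncompactness goes back to
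Darbo \cite{Darbo}. The lower bound uses the familiar tensor identity
$\langle u^{\otimes3},v^{\otimes3}\rangle=\langle u,v\rangle^3$. It is
incompatible with the exact theorem for reflexive spaces announced in the
preprint \cite{AP18}, a claim that the later account \cite{AP25} does not
retain.

\section{A Persistent Theory of Deviation Control}
\label{sec:theory}

We first identify what the stepwise principle leaves uncontrolled. We then
state the stronger principle, describe its construction, and show that some
loss is necessary.

\paragraph{Standing notation.}
Throughout, $X$ is a real Banach space and $Y_0\subsetneq Y_1\subsetneq\cdots$
is a chain of closed subspaces. Fix $q_t\in Y_t\setminus Y_{t-1}$ and put
\[
p_t(x):=\dist(x,Y_{t-1}),\qquad t\ge1.
\]
These seminorms satisfy $\|\cdot\|\ge p_1\ge p_2\ge\cdots$. Adding a vector of
$Y_t$ does not change $p_s$ for $s>t$. If $p_{t+1}(x)<a$, then $x+Y_t$ contains
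a vector of norm less than $a$. A \emph{path} for a target $y\in X$ is a
sequence $\widehat y_t\in Y_t$, and its residuals are $r_t:=y-\widehat y_t$.

\subsection{Current and persistent deviations}

In \cite{Puig}, $X$ is a Hilbert space and $Y_t=Y_{t-1}\oplus\mathbb Ru_t$ with
a unit vector $u_t\perp Y_{t-1}$. Writing $d_{t,\min}=\dist(y,Y_t)$, the update is
\[
\widehat y_t=\widehat y_{t-1}+\lambda_tu_t,\qquad
\lambda_t=\langle y,u_t\rangle\pm\sqrt{d_t^2-d_{t,\min}^2}.
\]
It gives $p_t(r_t)=d_t$. At a later time $T$, the Pythagorean theorem gives
\begin{equation}
\label{eq:drift}
p_t(r_T)^2=d_{T,\min}^2+\sum_{s=t}^T\bigl(d_s^2-d_{s,\min}^2\bigr).
\end{equation}
For $y=0$ and $d_t=t^{-1/2}$, the right side tends to infinity with $T$. To
retain earlier deviations one must therefore refit earlier coordinates, as OMP
does. We allow the update at time $t$ to be any vector of $Y_t$.

\begin{definition}
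A profile $(d_t)$ is \emph{feasible} for $y$ if for each $t$ some $v\in Y_t$
satisfies $p_t(y-v)\le d_t$. A \emph{window set} is a union
$\mathcal W=\bigcup_{j\ge1}[\alpha_j,\alpha_j']$ with $0<\alpha_j<\alpha_j'$,
$\alpha_j'\to0$ and $\alpha_j'/\alpha_j\to\infty$.
\end{definition}

The infimum of $p_t(y-v)$ over $v\in Y_t$ is $\dist(y,Y_t)$. It is attained
when $Y_t/Y_{t-1}$ is finite-dimensional, so in the setting of \cite{Puig}
feasibility means exactly $d_t\ge d_{t,\min}$. The intervals of a window set
may be spaced as widely as desired on a logarithmic scale.

\subsection{The persistent principle}

The deviations to be retained are described by a nonincreasing majorant $(D_t)$
of $(d_t)$. For a positive nonincreasing profile, one takes $D_t=d_t$.

\begin{theorem}[Persistent controlled-deviation principle]
\label{thm:main}
Let $C>C_*$ and let $(D_t)$ be positive and nonincreasing. A profile with
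$0\le d_t\le D_t$ is feasible for $y\in X$ if and only if there is a path with
\begin{enumerate}
\item[(i)] $\dist(r_T,Y_{T-1})=d_T$ for all $T\ge1$;
\item[(ii)] $D_t\le\dist(r_T,Y_{t-1})\le CD_t$ for all $1\le t<T$.
\end{enumerate}
Suppose also that $D_t\to0$, and let $\mathcal W$ be a window set. Then there
are a compact set $\mathcal K\subset X$ and numbers $\omega_t\to0$, both
independent of $y$ and $(d_t)$, such that these paths can be chosen to satisfy
\begin{enumerate}
\item[(iii)] $\dist(r_T,\mathcal K)\to0$ as $T\to\infty$, uniformly in $y$ and
$(d_t)$;
\item[(iv)] $\dist(r_T,Y_{t-1})\le(1+\omega_t)D_t$ whenever $t<T$ and
$D_t\notin\mathcal W$.
\end{enumerate}
In particular, each path is relatively compact. If $C>3$, then $\mathcal K$ can
be a single point, so each path converges.
\end{theorem}

\begin{proof}[Proof sketch]
For each horizon $T$, start from a finite-horizon solution.
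Proposition~\ref{prop:block} below modifies it across one window, within the
permitted factor, so that it becomes a vector from a fixed finite set plus a
small remainder. We keep the remainder and pass the other vector to the next
coarser window. The remainders are summable, and each one except the finest
ranges over a finite set. This gives compactness. See
Subsection~\ref{app:main} for the complete proof.
\end{proof}

\begin{remark}[Comparison with the stepwise principle]
The equivalence of feasibility with (i) is the existence statement of
\cite{Puig}, now without assumptions on the norm or on the dimensions. Its
proof also applies to a finite chain, where every profile has a majorant. The
explicit root formula is special to Hilbert space and is not retained. Parts
(i) and (ii) alone are elementary. The substance of the theorem is that they
hold together with (iii).
\end{remark}

\begin{corollary}[Konyagin's theorem with factor $1.523$]
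\label{cor:konyagin}
Let $C>C_*$ and let $(d_t)$ be nonincreasing with limit zero. There is $x$ in
the closure of $\bigcup_tY_t$ such that
\[
d_t\le\dist(x,Y_{t-1})\le Cd_t\qquad(t\ge1).
\]
If all $d_t$ are positive and $\mathcal W$ is a window set, one can also
arrange that $\dist(x,Y_{t-1})/d_t\to1$ along the indices with
$d_t\notin\mathcal W$.
\end{corollary}

\begin{proof}
If all $d_t$ are positive, apply Theorem~\ref{thm:main} with $y=0$ and
$D_t=d_t$, and take a cluster point of $(r_T)$. If $d_N$ is the last positive
term, apply Lemma~\ref{lem:finite} to the zero vector and strictly decreasing
numbers $e_t\in[d_t,Cd_t]$, $t\le N$. If all terms vanish, take $x=0$.
\end{proof}

\subsection{The correction mechanism}

For $C>1$, set
\[
\kappa(C):=\frac{(C+1)^2}{8(C-1)}.
\]
Then $\kappa(C)\ge1$, because $(C+1)^2-8(C-1)=(C-3)^2$. Moreover,
\begin{equation}
\label{eq:threshold}
\kappa(C)<C\iff 7C^2-10C-1>0\iff C>C_*.
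\end{equation}

A nearly shortest representative of a coset may lie far from any
finite-dimensional space fixed beforehand. The first lemma limits this effect
by accepting a longer representative.

\begin{lemma}[Lifting near a finite-dimensional space]
\label{lem:lift}
Let $C>1$ and $\theta>\kappa(C)$. Let $Y\subset X$ be a closed subspace,
$p=\dist(\cdot,Y)$, and $F\subset X$ a finite-dimensional subspace. There is a
finite-dimensional subspace $G\supseteq F$ with the following property.
Whenever $p(x)>0$ and $\dist(x,F)<\beta$, some $z\in x+Y$ satisfies
\[
\|z\|<Cp(x),\qquad \dist(z,G)<\theta\beta.
\]
\end{lemma}

The second lemma repairs a deviation that is too small. At the cost of one
lifting, it also secures every level whose prescribed value is at most $C$
times larger.

\begin{lemma}[One correction]
\label{lem:correct}
Let $C>1$, $\theta>\kappa(C)$, $1\le M\le n$ and $e_M\ge\dots\ge e_n>0$. For
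every finite-dimensional subspace $F$ there is a finite-dimensional subspace
$G\supseteq F$ with the following property. Whenever $p_n(x)<e_n$ and
$\dist(x,F)<\beta$, some $z\in x+Y_n$ satisfies $\|z\|<C^2e_n$,
$\dist(z,G)<\theta\beta$, and
\begin{equation}
\label{eq:correct}
\min\{e_t,Ce_n\}\le p_t(z)\le Ce_t\qquad(M\le t\le n).
\end{equation}
\end{lemma}

\begin{proof}[Proof sketch]
Move along $x+\lambda q_n$, choosing continuously a representative $z$ modulo
$Y_{n-1}$ with $\|z\|<Cp_n(z)$. Stop when an upper bound is reached, say
$p_m(z)=Ce_m$. Then $p_n(z)>e_m$, which gives the lower bounds between $m$ and
$n$. At coarser levels the deviation is at least $Ce_m\ge Ce_n$.
\end{proof}

By \eqref{eq:threshold}, we can take $\theta<C$ when $C>C_*$. Over a long range
of scales, repeated corrections then bring all inputs close to a single finite
set.

\begin{proposition}[Compression across one window]
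\label{prop:block}
Let $C_*<C\le3$ and $\varepsilon>0$. There is $L=L(C,\varepsilon)\ge1$ with the
following property. If $e_1>\dots>e_N\ge a>0$ and $b\ge La$, then there is a
finite set $\Phi\subset X$ such that every $x$ with $p_{N+1}(x)<a$ is congruent
modulo $Y_N$ to a sum $\phi+w$, where $\phi\in\Phi$, $\|w\|\le\varepsilon b$,
and, for $1\le t\le N$,
\begin{equation}
\label{eq:block}
\begin{cases}
e_t\le p_t(\phi+w)\le Ce_t&\text{if }e_t\le b,\\
e_t\le p_t(\phi)\le Ce_t&\text{if }b<e_t<4b,\\
p_t(\phi)=e_t&\text{if }e_t\ge4b.
\end{cases}
\end{equation}
For $C=3$, the set $\Phi$ can be a single point.
\end{proposition}

The three statements are proved in Subsections~\ref{app:lemmas}
and~\ref{app:block}.

\subsection{A lower bound for the factor}

Part (iv) of Theorem~\ref{thm:main} confines the loss to sparse windows. The
next result shows that a definite loss can occur infinitely often.

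\begin{theorem}[The factor $1.06$ is insufficient]
\label{thm:lower}
Let $(d_t)$ be a positive nonincreasing null sequence with $d_{t+1}/d_t\to1$,
for example $d_t=t^{-\alpha}$ with $\alpha>0$. There are a Banach space $X$
isomorphic to $\ell_2$ and a chain $(Y_t)$ in $X$ such that no $x\in X$ satisfies
\begin{equation}
\label{eq:forbidden}
d_t\le\dist(x,Y_{t-1})\le1.06\,d_t\qquad\text{for all sufficiently large }t.
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
A vector of $X$ is a sequence of Hilbert-space blocks indexed by ternary trees.
The norm makes \eqref{eq:forbidden} force each block to resemble the tensor
cube of the next. Cubing increases the height of the trees, and it increases
the share of the norm carried by tall trees enough to absorb the tolerance.
A fixed block must then keep a fixed share of its norm above every height,
which is impossible. Subsection~\ref{app:lower} contains the complete proof.
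\end{proof}

Thus the infimum of the factors valid for all spaces, chains and profiles lies
in $[1.06,C_*]$, both in Theorem~\ref{thm:main} and in
Corollary~\ref{cor:konyagin}. The windows cannot be omitted either: if
$p_t(x)/d_t\to1$, then $1.03x$ satisfies \eqref{eq:forbidden}.

\begin{thebibliography}{99}
\bibitem{AACP} A.~G. Aksoy, M.~Al-Ansari, C.~Case and Q.~Peng, \emph{Subspace
condition for Bernstein's lethargy theorem}, Turkish J. Math. 41 (2017),
1101--1107.
\bibitem{AP16} A.~G. Aksoy and Q.~Peng, \emph{Constructing an element of a
Banach space with given deviation from its nested subspaces}, arXiv:1605.04592.
\bibitem{AP18} A.~G. Aksoy and Q.~Peng, \emph{Bernstein lethargy theorem and
reflexivity}, arXiv:1803.09874.
\bibitem{AP25} A.~G. Aksoy and Q.~Peng, \emph{On a theorem of Nikol'skii},
arXiv:2509.16344.
\bibitem{Bernstein} S.~N. Bernstein, \emph{Sur le probl\`eme inverse de la
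th\'eorie de la meilleure approximation des fonctions continues}, C. R. Acad.
Sci. Paris 206 (1938), 1520--1523.
\bibitem{Borodin} P.~A. Borodin, \emph{On the existence of an element with
given deviations from an expanding system of subspaces}, Math. Notes 80 (2006),
621--630.
\bibitem{Darbo} G.~Darbo, \emph{Punti uniti in trasformazioni a codominio non
compatto}, Rend. Sem. Mat. Univ. Padova 24 (1955), 84--92.
\bibitem{Konyagin} S.~V. Konyagin, \emph{Deviation of elements of a Banach
space from a system of subspaces}, Proc. Steklov Inst. Math. 284 (2014),
204--207.
\bibitem{MZ} S.~Mallat and Z.~Zhang, \emph{Matching pursuits with
time-frequency dictionaries}, IEEE Trans. Signal Process. 41 (1993),
3397--3415.
\bibitem{Michael} E.~Michael, \emph{Continuous selections. I}, Ann. of Math. 63
(1956), 361--382.
\bibitem{PRK} Y.~C. Pati, R.~Rezaiifar and P.~S. Krishnaprasad,
\emph{Orthogonal matching pursuit: recursive function approximation with
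applications to wavelet decomposition}, Proc. 27th Asilomar Conference (1993),
40--44.
\bibitem{Puig} Y.~Puig de Dios, \emph{A constructive orbit-based theory of
learnability}, arXiv:2610.41641.
\bibitem{Shapiro} H.~S. Shapiro, \emph{Some negative theorems of approximation
theory}, Michigan Math. J. 11 (1964), 211--217.
\bibitem{Skvortsov} Yu.~A. Skvortsov, \emph{On the existence of an element with
given deviations from an expanding system of subspaces}, Math. Notes 114
(2023), 949--956.
\bibitem{Timan} A.~F. Timan, \emph{Theory of Approximation of Functions of a
Real Variable}, Dover, New York, 1994.
\bibitem{Tyuriemskih} I.~S. Tyuriemskih, \emph{The $B$-property of Hilbert
spaces}, Uch. Zap. Kalinin. Gos. Ped. Inst. 39 (1964), 53--64.
\end{thebibliography}

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Finite horizons, lifting and correction}
\label{app:lemmas}

We include the classical finite-horizon argument for completeness.

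\begin{lemma}
\label{lem:finite}
If $N\ge0$ and $e_1>\dots>e_N>p_{N+1}(x)$, then some $z\in x+Y_N$ has
$p_t(z)=e_t$ for $1\le t\le N$.
\end{lemma}

\begin{proof}
Treat $t=N,\dots,1$ in turn. The current vector $z$ has $p_{t+1}(z)<e_t$, so
after adding an element of $Y_t$ we may assume $\|z\|<e_t$. The continuous
function $\lambda\mapsto p_t(z+\lambda q_t)$ is less than $e_t$ at zero and
tends to infinity, so it takes the value $e_t$. Neither modification changes
$p_s$ for $s>t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Choose $c\in(1,C)$ with $\kappa(c)<\theta$, and $\eta>0$ with $(1+\eta)c<C$.
Write $F=(F\cap Y)\oplus F'$. The set $\{f\in F':p(f)=1\}$ is compact and is
covered by the open balls of radius $1+\eta$ centered in $Y$. Let $G$ be
spanned by $F$ and the centers of a finite subcover. By homogeneity, each
$f\in F$ has a representative
\[
\widetilde f\in G\cap(f+Y),\qquad\|\widetilde f\|\le(1+\eta)p(f).
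\]

Let $r=p(x)>0$ and choose $f\in F$ with $\|x-f\|<\beta$. Put
\[
\nu:=\min\Bigl\{1,\frac{(c-1)r}{2\beta}\Bigr\}\in(0,1],\qquad
\beta':=(1-\nu)r+\nu\beta.
\]
Since $x-\nu f=(1-\nu)x+\nu(x-f)$, we have $p(x-\nu f)<\beta'$. Take
$g\in x-\nu f+Y$ with $\|g\|<\beta'$, and set $z:=\nu\widetilde f+g\in x+Y$.
As $p(f)\le r+\beta$,
\[
\|z\|\le(1+\eta)\bigl(\nu(r+\beta)+\beta'\bigr)
=(1+\eta)(r+2\nu\beta)\le(1+\eta)cr<Cr.
\]
Also $\dist(z,G)<\beta'$. If $\nu=1$, then $\beta'=\beta\le\kappa(c)\beta$.
Otherwise, with $s=r/\beta$,
\[
\frac{\beta'}{\beta}=\frac{c+1}{2}s-\frac{c-1}{2}s^2
\le\frac{(c+1)^2}{8(c-1)}=\kappa(c).
\]
In both cases $\beta'<\theta\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
Let $G$ be given by Lemma~\ref{lem:lift} for $Y_{n-1}$ and $F+\mathbb Rq_n$.
The function $\varphi(\lambda):=p_n(x+\lambda q_n)$ is convex, satisfies
$\varphi(0)<e_n$, and tends to infinity. Hence there are
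$0<\lambda_0<\lambda_1$ with $\varphi(\lambda_0)=e_n$,
$\varphi(\lambda_1)=Ce_n$, and $\varphi\ge e_n$ on $I:=[\lambda_0,\lambda_1]$.
For $\lambda\in I$, define
\[
V_\lambda:=\bigl\{v\in Y_{n-1}:\ \|x+\lambda q_n+v\|<C\varphi(\lambda),\
\dist(x+\lambda q_n+v,G)<\theta\beta\bigr\}.
\]
This set is convex, and it is nonempty by Lemma~\ref{lem:lift}. For fixed $v$,
the set $\{\lambda\in I:v\in V_\lambda\}$ is open in $I$. Choose finitely many
$v_i$ whose sets cover $I$, and a subordinate partition of unity $(\psi_i)$.
By convexity, $\sum_i\psi_i(\lambda)v_i\in V_\lambda$. Thus
$z(\lambda):=x+\lambda q_n+\sum_i\psi_i(\lambda)v_i$ is continuous and satisfies
\[
p_n(z(\lambda))=\varphi(\lambda),\qquad
\|z(\lambda)\|<C\varphi(\lambda),\qquad
\dist(z(\lambda),G)<\theta\beta.
\]

Consider $\Psi(\lambda):=\max_{M\le t\le n}p_t(z(\lambda))/e_t$. We have
$\Psi(\lambda_0)<C$, because $\|z(\lambda_0)\|<Ce_n\le Ce_t$. We also have
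$\Psi(\lambda_1)\ge C$. Choose $\lambda$ with $\Psi(\lambda)=C$ and set
$z:=z(\lambda)$. The upper bounds in \eqref{eq:correct} hold, and
$\|z\|<Cp_n(z)\le C^2e_n$.

Let $m$ be an index where the maximum is attained. Then
\[
Ce_m=p_m(z)\le\|z\|<Cp_n(z).
\]
For $m\le t\le n$, this gives $p_t(z)\ge p_n(z)>e_m\ge e_t$. For $M\le t<m$, we
have $p_t(z)\ge p_m(z)=Ce_m\ge Ce_n$. These are the lower bounds.
\end{proof}

\subsection{Compression across one window}
\label{app:block}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
Let $M$ be the first index with $e_M\le b$, or $M=N+1$ if there is none.

\emph{Step 1: The corrections.}
By \eqref{eq:threshold}, we can fix $\theta\in(\kappa(C),C)$. Put
$\gamma:=\log_C\theta\in(0,1)$, and choose $L\ge1$ with
$3L^{\gamma-1}\le\varepsilon/4$. Set $F_{N+1}:=\{0\}$. For $n=N,\dots,M$, let
$F_n\supseteq F_{n+1}$ be the space that Lemma~\ref{lem:correct} assigns to
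$F_{n+1}$ at level $n$. These spaces do not depend on $x$.

Given $x$, start with $z\in x+Y_N$ of norm less than $a$. Then
$\dist(z,F_{N+1})<a$ and $p_t(z)\le Ce_t$ for all $t\le N$. Visit
$n=N,\dots,M$ in turn. If $p_n(z)\ge e_n$, leave $z$ unchanged. Otherwise
replace it using Lemma~\ref{lem:correct}. A correction at level $n$ does not
affect $p_t$ for $t>n$. So after the visit to $n$ we have $p_t(z)\le Ce_t$ for
$M\le t\le N$, and $p_t(z)\ge e_t$ for $n\le t\le N$. If $j$ corrections have
occurred by then, we also have $\dist(z,F_n)<\theta^ja$.

If consecutive corrections occur at $n$ and $n'<n$, the lower bound in
\eqref{eq:correct} forces $e_{n'}>Ce_n$. All the visited values $e_n$ lie in
$[a,b]$, so there are at most $1+\log_C(b/a)$ corrections. The final vector
$z=z(x)\in x+Y_N$ therefore satisfies
\begin{equation}
\label{eq:inner}
e_t\le p_t(z)\le Ce_t\qquad(M\le t\le N),
\end{equation}
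together with $\|z\|<9b$ and
\[
\dist(z,F_M)<\theta a(b/a)^\gamma\le3bL^{\gamma-1}\le\varepsilon b/4.
\]

\emph{Step 2: The finite set.}
All outputs $z(x)$ lie within $\varepsilon b/4$ of a bounded subset of the
finite-dimensional space $F_M$. They are thus covered by finitely many sets of
diameter at most $\varepsilon b$. Choose a finite set $Z_0$ of outputs such that
every output has the form $z=z_0+w$, with $z_0\in Z_0$ and
$\|w\|\le\varepsilon b$. Each $z_0\in Z_0$ has $p_M(z_0)\le Cb$. This follows
from \eqref{eq:inner} if $M\le N$, and from $p_{N+1}(z_0)<a$ otherwise.

\emph{Step 3: The coarser levels.}
Let $h:[b,\infty)\to\mathbb R$ be affine on $[b,4b]$, with $h(b)=Cb$ and
$h(s)=s$ for $s\ge4b$. It is strictly increasing and satisfies
$s\le h(s)\le Cs$. For $t<M$ we have $h(e_t)>Cb\ge p_M(z_0)$. By
Lemma~\ref{lem:finite}, we can assign to each $z_0\in Z_0$ a vector
$\phi\in z_0+Y_{M-1}$ with $p_t(\phi)=h(e_t)$ for $t<M$. Let $\Phi$ consist of
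these vectors. The last two lines of \eqref{eq:block} hold by construction.
Since $\phi+w\in z+Y_{M-1}\subseteq x+Y_N$, the first follows from
\eqref{eq:inner}.

\emph{The case $C=3$.}
Here Steps 1 and 2 can be replaced as follows. Take
$L=\max\{1,1/\varepsilon\}$. By Lemma~\ref{lem:finite}, fix $z_0\in Y_N$ with
$p_t(z_0)=e_t+a$ for $t\le N$. Given $x$, choose $w\in x+Y_N$ with
$\|w\|<a\le\varepsilon b$. Then $z=z_0+w$ satisfies
$e_t\le p_t(z)\le e_t+2a\le3e_t$, and $p_M(z_0)\le2b$. Step 3 applies with
$Z_0=\{z_0\}$.
\end{proof}

\subsection{The persistent principle}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition (i) implies feasibility. Conversely, assume feasibility. Choose
$C_0\in(C_*,3]$ with $C_0<C$, taking $C_0=3$ if $C>3$. Choose $\eta\in(0,1)$
with $C_0(1+\eta)+\eta\le C$.

\emph{Step 1: Finite horizons.}
Let $(\eta_t)$ be any strictly decreasing sequence in $(0,\eta]$, and put
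$e_t:=(1+\eta_t)D_t$. Then $(e_t)$ is strictly decreasing and $D_t<e_t<2D_t$.
By feasibility, $y+Y_T$ contains a vector with $p_T\le d_T$. Adding a suitable
multiple of $q_T$ gives equality. Lemma~\ref{lem:finite} then provides
\begin{equation}
\label{eq:start}
x_T\in y+Y_T,\qquad p_T(x_T)=d_T,\qquad p_t(x_T)=e_t\quad(t<T).
\end{equation}
The choice $r_T=x_T$ proves (i) and (ii). From now on assume $D_t\to0$.

\emph{Step 2: Choice of scales.}
Put $\varepsilon_j:=\eta2^{-j-2}$ for $j\ge1$. Discarding intervals from
$\mathcal W$ only strengthens (iv). After passing to a subsequence of them, we
may assume that $a_j:=2\alpha_j$ and $b_j:=\alpha_j'/4$ satisfy
\[
a_1\le D_1,\qquad b_j\ge L(C_0,\varepsilon_j)a_j,\qquad
4b_{j+1}\le D_{\tau_j}<a_j/2\quad\text{for some index }\tau_j.
\]
In particular, $b_{j+1}<a_j\le b_j$. In Step 1, take
\[
\eta_t:=\eta2^{-t}+2\sum_{i:\,b_i<2D_t}\varepsilon_i.
\]
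This sequence lies in $(0,\eta]$ and decreases strictly to zero. Set $N_0:=0$,
and let $N_j\ge1$ be the last index with $e_{N_j}\ge a_j$. Since
$e_{\tau_j}<a_j$, we have $N_j+1\le\tau_j$, and hence
\begin{equation}
\label{eq:separate}
4b_{j+1}\le e_{N_j+1}<a_j.
\end{equation}
It follows that $N_j<N_{j+1}$.

Apply Proposition~\ref{prop:block} with $C_0,\varepsilon_j,N_j,a_j,b_j$. For
each $x$ with $p_{N_j+1}(x)<a_j$, fix one resulting pair
$\Gamma_j(x)=(\phi,w)$. Let $\Phi_j$ be the finite set of first components that
occur. None of these choices depends on $y$ or $(d_t)$. By \eqref{eq:separate}
and the last line of \eqref{eq:block}, every $\phi\in\Phi_{j+1}$ has
$p_{N_j+1}(\phi)=e_{N_j+1}<a_j$. Thus $\Gamma_j$ is defined on $\Phi_{j+1}$.

\emph{Step 3: The path.}
For $T\le N_1$, put $r_T:=x_T$. Otherwise let $J$ be the largest index with
$N_J<T$. By \eqref{eq:start}, $p_{N_J+1}(x_T)\le e_{N_J+1}<a_J$, so we can define
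\[
\phi_{J+1}:=x_T,\qquad
(\phi_j,w_j):=\Gamma_j(\phi_{j+1})\quad(j=J,\dots,1),\qquad
r_T:=\phi_1+\sum_{i=1}^Jw_i.
\]
Since $\phi_i+w_i-\phi_{i+1}\in Y_{N_i}$, telescoping gives
\begin{equation}
\label{eq:telescope}
r_T\in\phi_j+\sum_{i=j}^Jw_i+Y_{N_{j-1}}\qquad(1\le j\le J+1).
\end{equation}
The case $j=J+1$ shows that $r_T\in x_T+Y_{N_J}$. Hence
$\widehat y_T:=y-r_T\in Y_T$, and $p_t(r_T)=p_t(x_T)$ for $t>N_J$. This proves
(i). With $\omega_t:=2\eta_t$, it also proves (ii) and (iv) for $N_J<t<T$.

Now let $N_{j-1}<t\le N_j$ with $j\le J$. Put $v:=\phi_j+w_j$ if $e_t\le b_j$,
and $v:=\phi_j$ otherwise. By \eqref{eq:block}, $e_t\le p_t(v)\le C_0e_t$.
Every remainder $w_i$ in \eqref{eq:telescope} that is not included in $v$ has
$b_i<e_t$; for $i>j$ this follows from $b_i<a_j\le e_t$. Therefore
\[
|p_t(r_T)-p_t(v)|\le\sum_{i:\,b_i<e_t}\varepsilon_ib_i
\le2D_t\sum_{i:\,b_i<2D_t}\varepsilon_i\le\eta_tD_t.
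\]
We obtain
\[
D_t=e_t-\eta_tD_t\le p_t(r_T)\le C_0e_t+\eta_tD_t\le CD_t,
\]
which is (ii). If $e_t<4b_j$, then $\alpha_j\le e_t/2<D_t<\alpha_j'$, so
$D_t\in\mathcal W$. Thus $D_t\notin\mathcal W$ implies $e_t\ge4b_j$. In that
case $p_t(v)=e_t$, and $p_t(r_T)\le(1+2\eta_t)D_t$. This is (iv).

\emph{Step 4: Compactness.}
For $j\ge0$, a choice of $\phi_{j+1}\in\Phi_{j+1}$ determines the vector
$\phi_1+w_1+\dots+w_j$ through the recursion of Step 3. Let $\mathcal K_j$ be
the finite set of these vectors. For $l>j$, every point of $\mathcal K_l$ is
within $\sum_{i>j}\varepsilon_ib_i$ of $\mathcal K_j$, and these sums tend to
zero. So $\bigcup_j\mathcal K_j$ is totally bounded, and its closure
$\mathcal K$ is compact. Moreover,
\[
\dist(r_T,\mathcal K_{J-1})\le\|w_J\|\le\varepsilon_Jb_J.
\]
The index $J$ depends only on $T$ and tends to infinity with it, which proves
(iii). If $C>3$, each $\Phi_j$ and each $\mathcal K_j$ is a single point. The
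points of the sets $\mathcal K_j$ form a Cauchy sequence, and we replace
$\mathcal K$ by its limit.
\end{proof}

\subsection{The lower bound}
\label{app:lower}

In this subsection $|\cdot|$ denotes Hilbert norms, and $c:=1/1.063$. Let $H$
be a real Hilbert space with a sequence of orthogonal projections
$(P_m)_{m\ge0}$. For $w\in H$ and $g$ in the Hilbert tensor cube
$H^{\otimes3}$, define the seminorm
\[
\mu(w,g):=\max\Biggl\{|g|,\
\sup_{|u|=1}\frac{|3c^2\langle w,u\rangle-\langle g,u^{\otimes3}\rangle|}{2c^3},\
\sup_m\Bigl(|(I-P_m)w|+\frac4{\sqrt{27}}|P_m^{\otimes3}g|\Bigr)\Biggr\}.
\]
It satisfies $\mu(w,g)\le2(|w|+|g|)$.

\begin{lemma}
\label{lem:cube}
\emph{(a)} If $|w|\le1$, then $\mu(w,w^{\otimes3})\le1$.

\emph{(b)} If $\mu(w,g)\le1$, $|w|\ge c$ and $|(I-P_m)w|\ge3/5$, then
$|(I-P_m^{\otimes3})g|\ge3/(5c)$.
\end{lemma}

\begin{proof}
(a) The first term is $|w|^3\le1$. Since $2c\ge1$, we can write
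$\langle w,u\rangle=2c\sin\vartheta$. The quotient in the second term then
equals $|\sin3\vartheta|$. For the third, put $s=|(I-P_m)w|$. The maximum of
$(1-s)(1+s)^3$ on $[0,1]$ is $27/16$, so
\[
|P_m^{\otimes3}w^{\otimes3}|=|P_mw|^3\le(1-s^2)^{3/2}
\le\frac{\sqrt{27}}4(1-s).
\]

(b) The second term, with $u=w/|w|$, gives $|g|\ge3c^2|w|-2c^3\ge c^3$. The
third gives $|P_m^{\otimes3}g|^2\le\frac{27}{16}(\frac25)^2=0.27$. Since
$c^6>0.69$ and $(3/(5c))^2=0.6378^2<0.41$,
\[
|(I-P_m^{\otimes3})g|^2\ge c^6-0.27>0.42>\bigl(3/(5c)\bigr)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: The space and the chain.}
Set $t_1:=1$, and let $t_{k+1}$ be the first index $t\ge t_k+2$ with
$d_{t_k}/d_t\ge1.062$. Since $d_{t+1}/d_t\to1$, we have
$d_{t_k}/d_{t_{k+1}}\to1.062$. Put $n_k:=t_{k+1}-t_k-1\ge1$. Define finite
sets, increasing in $m$, by
\[
S_{k,0}:=\varnothing,\qquad
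S_{k,m+1}:=\{1,\dots,n_k\}\sqcup(S_{k+1,m})^3.
\]
Their union $S_k:=\bigcup_mS_{k,m}$ equals $\{1,\dots,n_k\}\sqcup(S_{k+1})^3$.
Thus
\[
H_k:=\ell_2(S_k)=\mathbb R^{n_k}\oplus H_{k+1}^{\otimes3}.
\]
On each $H_k$, let $P_m$ be the coordinate projection onto $S_{k,m}$, and use
these projections to define $\mu$. Then $P_0=0$, $P_m\to I$ strongly, and
\begin{equation}
\label{eq:height}
|(I-P_{m+1})(\lambda,g)|=|(I-P_m^{\otimes3})g|.
\end{equation}

Let $X$ be the $\ell_2$-sum of the spaces $H_k$. Write its elements as
$x=(w_k)_{k\ge1}$, with $w_k=(\lambda_k,g_k)$. Define
\[
A_k(x):=\sup_{j\ge k}\max\{|w_j|,\mu(w_{j+1},g_j)\},\qquad
B_k(x):=\max\{\mu(w_{k+1},g_k),A_{k+1}(x)\},
\]
so that $A_k(x)=\max\{|w_k|,B_k(x)\}$. Equip $X$ with the norm
\[
\|x\|:=\max\{A_1(x),10^{-4}|x|\}.
\]
It is equivalent to the Hilbert norm, because $A_1(x)\le4|x|$.

Let $Y_{t_k-1}:=\{x:w_j=0\text{ for }j\ge k\}$. Obtain the next $n_k$ subspaces
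by adding the coordinate directions of $\lambda_k$ one at a time. The last of
them is
\[
Y_{t_{k+1}-2}=\{x:g_k=0,\ w_j=0\text{ for }j>k\}.
\]
This defines a strictly increasing chain of closed subspaces. The seminorms
$A_k$ and $B_k$ are dominated by the norm, and they vanish on $Y_{t_k-1}$ and
$Y_{t_{k+1}-2}$ respectively. Hence
\begin{equation}
\label{eq:AB}
A_k\le p_{t_k},\qquad B_k\le p_{t_{k+1}-1}.
\end{equation}

\emph{Step 2: Every late block is large.}
Suppose that $x$ satisfies \eqref{eq:forbidden}, and put
$\delta_k:=d_{t_k}/1.001$. There is $k_0$ such that, for $k\ge k_0$,
\begin{equation}
\label{eq:late}
p_{t_k}(x)\ge d_{t_k},\qquad B_k(x)<\delta_k,\qquad
\delta_{k+1}\ge c\delta_k,\qquad\sum_{j\ge k}|w_j|\le20d_{t_k}.
\end{equation}
The second inequality follows from \eqref{eq:AB} and $1.06\cdot1.001<1.062$.
The third uses $1.062<1.063$. The fourth follows by summing a geometric series,
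since $|w_j|\le1.06d_{t_j}$ for large $j$ and $d_{t_{j+1}}\le d_{t_j}/1.062$.

We claim that $|w_k|\ge\delta_k$ for $k\ge k_0$. Otherwise $A_k(x)<\delta_k$,
and we can choose $\rho$ with $1.001A_k(x)<\rho<d_{t_k}$. Define
$x'\in x+Y_{t_k-1}$ by $w_j':=w_j$ for $j\ge k$ and
\[
w_j':=\bigl(0,\ \rho\,(w_{j+1}'/\rho)^{\otimes3}\bigr)\qquad(j=k-1,\dots,1).
\]
Then $|w_{k-i}'|\le\rho\,(1.001)^{-3^i}$ for $0\le i<k$. By
Lemma~\ref{lem:cube}(a), $A_1(x')\le\rho$. Also
\[
|x'|\le20d_{t_k}+\rho\sum_{i\ge1}(1.001)^{-i}\le1020d_{t_k}.
\]
Thus $p_{t_k}(x)\le\|x'\|<d_{t_k}$, contrary to \eqref{eq:late}. This proves
the claim.

\emph{Step 3: The contradiction.}
We show by induction on $m$ that
\begin{equation}
\label{eq:escape}
|(I-P_m)w_k|\ge\frac3{5c}\,\delta_k\qquad\text{for all }k\ge k_0.
\end{equation}
For $m=0$ this follows from Step 2, since $3/(5c)<1$. Assume it for $m$, fix
$k\ge k_0$, and set $(w,g):=(w_{k+1},g_k)/\delta_k$. By \eqref{eq:late},
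Step 2 and the induction hypothesis,
\[
\mu(w,g)\le1,\qquad|w|\ge c,\qquad|(I-P_m)w|\ge3/5.
\]
Lemma~\ref{lem:cube}(b) and \eqref{eq:height} give \eqref{eq:escape} for $m+1$.
But for fixed $k$, the left side of \eqref{eq:escape} tends to zero as
$m\to\infty$. Hence no $x$ satisfies \eqref{eq:forbidden}.
\end{proof}

\end{document}
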